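# A Short Proof of Monotone Speed Scaling and Threshold Routing for Two Interconnected Queues

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We revisit the joint control of service rates and routing for two parallel queues whose holding costs are convex, nondecreasing and of less-than-geometric growth. The main structural theorem of Lim and Tang says that the minimal discounted cost satisfies three families of second-order inequalities. These make the optimal service rates monotone and the optimal routing a threshold rule. We give a short, self-contained proof. The three families are replaced by one midpoint inequality, routing and service are written as one operator, and a single identity shows that the operator preserves the inequality. No routing decisions are enumerated, empty queues need no separate treatment, and effort costs need not be convex.**

## I. Introduction

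A congested server can run faster or pass work to another server, and both remedies have a price. One expects an optimal controller to speed up as the queues grow, and to divert demands once one queue is long enough relative to the other.

Motivated by power consumption in datacenters, Lim and Tang [1] extended the single-queue model of [2] to parallel queues with routing costs. Their main structural result, [1, Theorem 4], confirms both expectations for two servers with convex holding costs. The proof carries three families of inequalities through value iteration. Each family is checked against the routing term and against each service term, with further cases according to the optimal actions.

This method has a long history. Hajek [3] used it to obtain switching curves for two stations with linear costs. Weber and Stidham [4] applied it to service rate control in networks with convex holding costs. Koole [5] organized it into a catalogue of event operators and the inequalities they preserve. These are the closest earlier proofs. They propagate local inequalities, which in our setting express multimodularity [6]; see also [7]. Discrete convex analysis offers another route, since multimodularity in two variables coincides with M♮-convexity [8, Remark 2.2], which is preserved by infimal convolution [9]. That route moves the work into the general theory.

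We propagate one global inequality instead: two states can be replaced by two neighboring states with the same sum without raising their total cost. The inequality itself is known. In the coordinates $(n_1,n_1+n_2)$ it is the discrete midpoint convexity of [10], [11], whose relation to multimodularity is due to Murota [12]. We also borrow the decomposition into events from [5], and the standard device, used in [1], of trying the actions of two states at two other states. Our contribution is the observation that the midpoint inequality, stated for unordered pairs, passes through every event by the same short computation. To our knowledge this argument is new. It uses no result on multimodularity or discrete convexity.

Section II describes the model, and Section III shows that value iteration converges. Section IV proves the theorem and derives the form of the optimal policy. Section V compares the argument with the earlier ones, and Section VI concludes. The Appendix, which the theorem does not depend on, treats the long-run average cost.

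## II. Model Formulation

We use the model of [1]. There are $M$ servers, and the state $\mathbf n\in\mathcal N=\{0,1,2,\ldots\}^M$ lists their queue sizes. We write $|\mathbf n|=\sum_i n_i$, and $\mathbf e_i$ for the $i$th unit vector. Demands reach router $i$ in a Poisson stream of rate $\lambda_i>0$, and their workloads are independent exponentials of mean 1. There are three costs.

- *Routing.* Router $i$ assigns each demand to a server $j$ at cost $d_{ij}\ge0$, where $d_{ii}=0$. If forwarding through other routers is allowed, $d_{ij}$ is the cost of a cheapest path.
- *Effort.* Server $i$ runs at a rate $x$ in a compact set $A_i\subset[0,\infty)$, where $0\in A_i$ and $\bar\mu_i=\max A_i>\lambda_i$. The cost rate $c_i(x)$ is nondecreasing, with $c_i(0)=0$. An empty server runs at rate 0.
- *Holding.* The cost rate is $h(\mathbf n)=\sum_i h_i(n_i)$, where each $h_i$ is nondecreasing and

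$$\sum_{n\ge0}h_i(n)s^n<\infty\quad\text{for all } s\in[0,1).\tag{1}$$

Every function $f:\mathcal N\to\mathbb R$ is given the value $+\infty$ on $\mathbb Z^M\setminus\mathcal N$, and $0\cdot\infty=0$. In the formulas below, this convention enforces rate 0 at an empty server.

## III. Optimality Condition

Fix a discount rate $\beta>0$. Put $\lambda=\sum_i\lambda_i$, $\tau=\lambda+\sum_i\bar\mu_i$ and $\gamma=\tau/(\beta+\tau)$. After uniformization, the Bellman equation [1, (13)] is $u=\mathcal Tu$, where

$$\mathcal Tf=\frac1{\beta+\tau}\Big[h+\sum_i\lambda_iR_if+\sum_i\bar\mu_iS_if\Big],\tag{2}$$

$$R_if(\mathbf n)=\min_j\big[d_{ij}+f(\mathbf n+\mathbf e_j)\big],$$

$$S_if(\mathbf n)=\frac1{\bar\mu_i}\inf_{x\in A_i}\big[c_i(x)+xf(\mathbf n-\mathbf e_i)+(\bar\mu_i-x)f(\mathbf n)\big].$$

Randomized routing gives the same $R_i$, because the cost is linear in the routing probabilities. Both $R_if$ and $S_if$ are finite on $\mathcal N$.

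Let $u^\beta$ denote the minimal expected discounted cost. We identify it by the usual weighted-norm argument (cf. [13, Section 6.10]). Write $\|f\|_r=\sup_{\mathbf n\in\mathcal N}|f(\mathbf n)|\,r^{-|\mathbf n|}$.

*Lemma 1:* Let $1<r<1/\gamma$. Then $u^\beta$ is the unique solution of $u=\mathcal Tu$ with $\|u\|_r<\infty$, and $\mathcal T^k0\to u^\beta$ pointwise.

*Proof:* A transition raises $|\mathbf n|$ by at most one, so $\|\mathcal Tf-\mathcal Tg\|_r\le\gamma r\|f-g\|_r$. By (1), $\mathcal T0=h/(\beta+\tau)$ has finite norm. The contraction principle gives a unique fixed point of finite norm, and it is the limit of $\mathcal T^k0$. Now $\mathcal T^k0$ is the minimal cost of the first $k$ stages. From a given initial state, the later stages contribute $O((\gamma r)^k)$ uniformly over policies. Hence the limit is $u^\beta$. ∎

*Remark:* Theorem 4 of [1] is worded for solutions of $u=\mathcal Tu$, and its proof works in the space of functions bounded by a multiple of $h$ plus a constant. Lemma 1 covers that whole space, without the bounded increments of $h$ assumed in [1, Lemma 1]. Some growth condition has to be understood. Indeed, for $h=0$ the function $u(\mathbf n)=-(1+\beta/\lambda)^{|\mathbf n|}$ has $R_iu=(1+\beta/\lambda)u$ and $S_iu=u$. It therefore solves the equation, but it is strictly concave in each coordinate.

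## IV. Structural Properties

In this section $M=2$. The properties to be proved, labeled as in [1], are the following, for all $\mathbf n\in\mathcal N$ and $i\ne j$:

- (b)(i) $\;u(\mathbf n+\mathbf e_i)+u(\mathbf n+\mathbf e_i)\le u(\mathbf n+2\mathbf e_i)+u(\mathbf n)$,
- (b)(ii) $\;u(\mathbf n+\mathbf e_i)+u(\mathbf n+\mathbf e_j)\le u(\mathbf n+\mathbf e_i+\mathbf e_j)+u(\mathbf n)$,
- (c) $\;u(\mathbf n+\mathbf e_i)+u(\mathbf n+\mathbf e_i+\mathbf e_j)\le u(\mathbf n+2\mathbf e_i)+u(\mathbf n+\mathbf e_j)$.

### A. Balanced Functions

Call $\mathbf p,\mathbf q\in\mathbb Z^2$ *neighbors*, written $\mathbf p\sim\mathbf q$, if $\mathbf p-\mathbf q$ belongs to

$$H=\{\mathbf 0,\ \pm\mathbf e_1,\ \pm\mathbf e_2,\ \pm(\mathbf e_1-\mathbf e_2)\}.$$

Call $f:\mathcal N\to\mathbb R$ *balanced* if

$$f(\mathbf p)+f(\mathbf q)\le f(\mathbf m)+f(\mathbf n)\quad\text{whenever }\mathbf p\sim\mathbf q\text{ and }\mathbf p+\mathbf q=\mathbf m+\mathbf n.\tag{3}$$

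Each of (b)(i), (b)(ii) and (c) is an instance of (3).

In (3), the integers $p_i$ and $q_i$ differ by at most one, so they are $(m_i+n_i)/2$ rounded down and up, in some order. This has two consequences.

First, if $\mathbf m,\mathbf n\in\mathcal N$ then $\mathbf p,\mathbf q\in\mathcal N$, and otherwise the right side of (3) is $+\infty$. So once (3) holds for points of $\mathcal N$, it holds for all points of $\mathbb Z^2$.

Second, $h$ is balanced if each $h_i$ is convex. The reason is that $h_i(m_i)+h_i(n_i)$ does not increase when two arguments at least two apart each move one unit toward the other.

We need one fact about neighbors.

*Lemma 2:* If $\mathbf p\sim\mathbf q$ and $\mathbf a\sim\mathbf b$, then $\mathbf p+\mathbf a\sim\mathbf q+\mathbf b$ or $\mathbf q+\mathbf a\sim\mathbf p+\mathbf b$.

*Proof:* With $\mathbf z=\mathbf p-\mathbf q$ and $\mathbf w=\mathbf a-\mathbf b$, the claim is that $\mathbf z+\mathbf w\in H$ or $\mathbf z-\mathbf w\in H$. This is clear if either vector is zero, and it is unaffected by changing the sign of either. We may thus take both from the list $\mathbf e_1,\ \mathbf e_2-\mathbf e_1,\ -\mathbf e_2$, whose sum is zero. If they are equal, their difference is zero. If not, their sum is minus the third vector. ∎

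### B. Routing and Service

A routing decision and a service decision have the same form: the controller pays to set the probabilities of two neighboring moves. Every decision of this form preserves (3).

*Lemma 3:* Let $\mathbf a\sim\mathbf b$, let $\Theta\subset[0,1]$, and let $\kappa:\Theta\to\mathbb R$ be arbitrary. For a balanced $f$ and $\mathbf n\in\mathcal N$, put

$$F_\theta(\mathbf n)=\kappa(\theta)+\theta f(\mathbf n+\mathbf a)+(1-\theta)f(\mathbf n+\mathbf b),\qquad g(\mathbf n)=\inf_{\theta\in\Theta}F_\theta(\mathbf n).$$

If $g$ is finite on $\mathcal N$, then $g$ is balanced.

*Proof:* Take $\mathbf p,\mathbf q,\mathbf m,\mathbf n\in\mathcal N$ as in (3), and any $\theta,\eta\in\Theta$. It suffices to show that

$$g(\mathbf p)+g(\mathbf q)\le F_\theta(\mathbf m)+F_\eta(\mathbf n).$$

Exchanging $(\mathbf m,\theta)$ with $(\mathbf n,\eta)$ if necessary, assume $\theta\ge\eta$. Exchanging $\mathbf p$ with $\mathbf q$ if necessary, assume by Lemma 2 that $\mathbf p+\mathbf a\sim\mathbf q+\mathbf b$. We have

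$$\begin{aligned}F_\theta(\mathbf m)+F_\eta(\mathbf n)=\kappa(\theta)+\kappa(\eta)&+\eta\,\big[f(\mathbf m+\mathbf a)+f(\mathbf n+\mathbf a)\big]\\&+(\theta-\eta)\big[f(\mathbf m+\mathbf a)+f(\mathbf n+\mathbf b)\big]\\&+(1-\theta)\big[f(\mathbf m+\mathbf b)+f(\mathbf n+\mathbf b)\big].\end{aligned}\tag{4}$$

The three weights are nonnegative, so (4) is valid for infinite values too. Now replace $(\mathbf m,\mathbf n)$ by $(\mathbf p,\mathbf q)$. In each bracket the two arguments keep their sum and become neighbors, so by (3) no bracket increases. Therefore

$$F_\theta(\mathbf m)+F_\eta(\mathbf n)\ge F_\theta(\mathbf p)+F_\eta(\mathbf q)\ge g(\mathbf p)+g(\mathbf q).\qquad∎$$

### C. Monotonicity

We can now prove [1, Theorem 4].

*Theorem 1:* In the model of Section II, let $M=2$ and $\beta>0$, and let $h_1,h_2$ be convex. Let $u$ be the minimal discounted cost or, equivalently, any solution of $u=\mathcal Tu$ with $\|u\|_r<\infty$ for some $r\in(1,1/\gamma)$. Then $u$ is balanced. In particular, it satisfies (b)(i), (b)(ii) and (c).

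*Proof:* Let $f$ be balanced. Lemma 3 shows that $R_if$ and $S_if$ are balanced, with the following choices.

| | $\mathbf a$ | $\mathbf b$ | $\Theta$ | $\kappa(\theta)$ |
|---|---|---|---|---|
| $R_i$ | $\mathbf e_1$ | $\mathbf e_2$ | $\{0,1\}$ | $\theta d_{i1}+(1-\theta)d_{i2}$ |
| $S_i$ | $-\mathbf e_i$ | $\mathbf 0$ | $A_i/\bar\mu_i$ | $c_i(\bar\mu_i\theta)/\bar\mu_i$ |

The function $h$ is balanced, and (3) is preserved by nonnegative linear combinations. Hence $\mathcal Tf$ is balanced. By induction every $\mathcal T^k0$ is balanced, and so is the pointwise limit, which is $u$ by Lemma 1. ∎

To speak of optimal rates we need the infimum in $S_i$ to be attained, as is implicit in [1]. Lower semicontinuity of $c_i$ ensures this.

*Corollary 1:* Under the assumptions of Theorem 1, let $c_1,c_2$ be lower semicontinuous. Then some discount-optimal stationary policy has the following form. Each service rate is nondecreasing in both queue sizes. Router $i$ sends a demand to server 2 exactly when $n_1\ge t_i(n_2)$, where $t_i$ is nondecreasing with values in $\{0,1,\ldots,\infty\}$.

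*Proof:* A stationary policy attaining the minima in $\mathcal Tu$ is optimal, because its own cost operator is a contraction, as in Lemma 1, and fixes $u$.

Let $\psi_i(y)$ be the smallest minimizer of $c_i(x)-xy$ on $A_i$. Adding the optimality inequalities at $y$ and $y'$ gives $(\psi_i(y')-\psi_i(y))(y'-y)\ge0$, so $\psi_i$ is nondecreasing. Use the rate $\psi_i(u(\mathbf n)-u(\mathbf n-\mathbf e_i))$ if $n_i>0$, and the rate 0 otherwise. By (b)(i) and (b)(ii), this rate is nondecreasing in $\mathbf n$.

Let router $i$ choose server 2 exactly when $u(\mathbf n+\mathbf e_1)-u(\mathbf n+\mathbf e_2)\ge d_{i2}-d_{i1}$. By (c), the left side is nondecreasing in $n_1$ and nonincreasing in $n_2$. This gives the threshold $t_i$. ∎

## V. Comparison with Earlier Proofs

In a proof by local inequalities, as in [1], [3]–[5], the four states form a small pattern. Different actions move them into different patterns, and each new pattern must be recognized as a sum of the inequalities being propagated. This is where the cases come from. Inequality (3) places no condition on the relative position of $\mathbf m$ and $\mathbf n$. We only have to keep $\mathbf p$ and $\mathbf q$ neighbors, and Lemma 2 says that one of the two ways of handing them the actions does so.

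As an example, take property (c) with $i=1$ and service at server 2. Here [1] splits into two cases according to which rate is larger, and regroups the terms into three copies of (c). In Lemma 3 we have $\mathbf a=-\mathbf e_2$ and $\mathbf b=\mathbf 0$, so the larger rate goes to $\mathbf p=\mathbf n+\mathbf e_1+\mathbf e_2$ and the smaller to $\mathbf q=\mathbf n+\mathbf e_1$. Both cases are then (4), as is every other combination of inequality, event and actions.

## VI. Conclusion

For two servers with convex holding costs, the structural theorem of [1] follows from one property of the seven-point set $H$ and the identity (4). The induction step needs no convexity of the effort costs or of the sets of rates, and no monotonicity of the value function.

Lemma 2 is where $M=2$ matters. For $M\ge3$, the analogue of $H$ consists of $\mathbf 0$ and the vectors $\pm\mathbf e_i$ and $\mathbf e_i-\mathbf e_j$. It contains neither the sum nor the difference of $\mathbf e_1-\mathbf e_2$ and $\mathbf e_3$. We make no claim about (b) and (c) for $M\ge3$, a question left open in [1].

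## VII. Appendix

In [1] the discounted theorem is used to describe average-cost optimal policies. For completeness we supply this step, following the standard vanishing discount argument of [4], [14].

### A. Monotonicity of the Cost

The next lemma is [1, Theorem 3], and it is proved by the same induction.

*Lemma 4:* For every $M$ and every $\beta>0$, the function $u^\beta$ is nondecreasing on $\mathcal N$.

*Proof:* Let $f$ be nondecreasing on $\mathcal N$. Then so is $R_if$. For $S_if$, take $\mathbf m\le\mathbf n$ and a rate $x$ allowed at $\mathbf n$. If $m_i>0$, the same rate costs no more at $\mathbf m$. If $m_i=0$, the rate 0 at $\mathbf m$ costs no more, since $c_i(x)\ge0$ and, when $x>0$, $\mathbf m\le\mathbf n-\mathbf e_i$. So $\mathcal Tf$ is nondecreasing, and Lemma 1 completes the proof. ∎

### B. Average Cost

Let $Lf$ denote the bracket in (2), which does not depend on $\beta$. The average cost optimality equation is $z+\tau v=Lv$. Let $C(t)$ be the cost rate at time $t$, with routing costs counted at their expected rate. The average cost of a policy is $\limsup_{t\to\infty}t^{-1}\,\mathbb E\int_0^tC(s)\,ds$.

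*Corollary 2:* Let $M=2$, let each $h_i$ be convex, and let each $c_i$ be lower semicontinuous. Then $z+\tau v=Lv$ has a solution with $v$ nondecreasing and balanced. From every initial state, $z$ is the minimal average cost over stationary policies, and a policy of the form in Corollary 1 attains it.

*Proof:* Adding a constant, assume $h\ge0$. Consider the policy that never reroutes and runs each busy server at rate $\bar\mu_i$. It yields two independent stable M/M/1 queues, whose stationary mean cost is finite by (1). The expected cost of a cycle from $\mathbf 0$ to $\mathbf 0$ is therefore finite. A cycle visits any given $\mathbf n$ with positive probability, so the expected cost $B(\mathbf n)$ of reaching $\mathbf 0$ from $\mathbf n$ is finite too.

Put $v^\beta=u^\beta-u^\beta(\mathbf 0)$. Following the above policy until $\mathbf 0$ is reached, and acting optimally afterwards, shows that $v^\beta\le B$. Lemma 4 gives $v^\beta\ge0$. Hence $v^\beta$ converges pointwise, along some sequence $\beta\to0$, to a function $v\ge0$. This limit is nondecreasing and balanced by Lemma 4 and Theorem 1.

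The Bellman equation reads

$$\beta u^\beta(\mathbf 0)+(\beta+\tau)v^\beta=Lv^\beta.$$

Each value $Lf(\mathbf n)$ depends continuously on finitely many values of $f$. So along the same sequence $\beta u^\beta(\mathbf 0)$ tends to some $z\ge0$, and $z+\tau v=Lv$.

Apply the construction of Corollary 1 to $v$. The resulting policy attains the minima in $Lv$, so its cost rate plus its generator applied to $v$ equals $z$ in every state. Use Dynkin's formula, stopped at the $k$th transition, and let $k\to\infty$. Since $v\ge0$, we get $\mathbb E_{\mathbf n}\int_0^tC(s)\,ds\le zt+v(\mathbf n)$. The average cost of this policy is thus at most $z$.

Conversely, every stationary policy satisfies

$$\beta u^\beta(\mathbf n)\le\beta\int_0^\infty e^{-\beta t}\,\mathbb E_{\mathbf n}C(t)\,dt.$$

Along our sequence the left side tends to $z$. Integration by parts shows that the upper limit of the right side is at most the average cost of the policy. ∎
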